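\documentclass[onecolumn,nofootinbib,notitlepage,tightenlines,11pt]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\W}{\mathsf{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tp}{^{\top}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\D}[2]{D(#1\,\|\,#2)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title{Faster Approximation of Channel Capacities by Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a randomized algorithm that encloses the capacity of any discrete memoryless channel, with or without one average input cost constraint, in an interval of length $\eps$. For a channel with $N$ inputs, $M$ outputs and $Z\le MN$ nonzero transition probabilities, it uses $\Ot(Z+\sqrt{Z(M+N)/\eps})$ real-number operations in expectation, where $\Ot$ hides powers of $\log(MN/\eps)$. The interval is always correct; only the running time is random. The Blahut-Arimoto algorithm has the bound $\Ot(Z/\eps)$, and the smoothing method of Sutter, Sutter, Mohajerin Esfahani and Lygeros has the bound $\Ot(M^2N/\eps)$. Our algorithm simulates a Markov process that reads single entries of the channel matrix at state-dependent rates. Switching to a known linear programming solver when $\eps$ is very small, we obtain an expected cost of $\Ot(MN\eps^{-1/4})$ for all alphabet sizes and all $\eps\in(0,1]$.
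\end{abstract}

\maketitle

\section{Introduction}

Consider a discrete memoryless channel (DMC) with inputs $1,\dots,N$ and outputs $1,\dots,M$. Let $\W_{ij}$ be the probability that input $i$ produces output $j$, and let $\W_i$ be the $i$th row of the matrix $\W$. The capacity of the channel is \cite{shannon}
\begin{equation}\label{eq:C}
C(\W)=\max_{p\in\Delta_N} I(p,\W),\qquad I(p,\W):=\sum_{i=1}^N p_i\,\D{\W_i}{\W\tp p},
\end{equation}
where $\Delta_N$ is the probability simplex and $D$ the relative entropy. If input $i$ costs $s_i\ge0$ and the average cost is limited by $S\ge\min_i s_i$, the capacity becomes
\begin{equation}\label{eq:CS}
C_S(\W)=\max\{I(p,\W)\,:\,p\in\Delta_N,\ s\tp p\le S\}.
\end{equation}
In general both values have to be found numerically. By an \emph{$\eps$-solution} of either problem we mean a feasible distribution $\hat p$ together with an upper bound $C_{\rm UB}$ on the optimal value such that $C_{\rm UB}-I(\hat p,\W)\le\eps$. We study the worst-case cost of finding one, in terms of $M$, $N$, $\eps$ and the number $Z$ of nonzero entries of $\W$.

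\medskip
\emph{Previous Work and Contributions}.---The algorithm of Blahut and Arimoto \cite{blahut,arimoto} approximates \eqref{eq:C} to within $\eps$ in $O(\eps^{-1}\log N)$ iterations, each of cost $O(Z)$. Sutter, Sutter, Mohajerin Esfahani and Lygeros applied Nesterov's smoothing to the dual problem. Their main theorem \cite[Theorem~II.9 and Remark~II.12]{sutter} gives an $\eps$-solution of \eqref{eq:C} in $O(M^2N\sqrt{\log N}/\eps)$ operations. It assumes $\gamma:=\min_{ij}\W_{ij}>0$, and its constant grows with $\log(1/\gamma)$; zero entries are treated by perturbing the channel. The theorem also covers \eqref{eq:CS}, provided that an entropy maximization problem is solved exactly in each iteration.

Faster convergence of the Blahut-Arimoto iteration and its variants is known with rates that depend on the channel \cite{matz,yu,nakagawa}. The geometric rate stated in \cite{fasoulakis} treats $\eps$ as a constant: the decrease per step proved there is a fraction of order $\eps/\log N$. He, Saunderson and Fawzi \cite{he} derived the $O(1/\eps)$ iteration bound from smoothness relative to the entropy and extended it to linear constraints. That property alone does not permit acceleration \cite{aguirre}. Interior-point methods apply as well \cite{chiang}. They depend only logarithmically on $1/\eps$, but for $M=N$ their cost is polynomially larger than the size of the matrix. Among the published worst-case bounds that are nearly linear in this size, we know of none better than $O(Z\log N/\eps)$.

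Our main result, Theorem~\ref{thm:main}, is a randomized algorithm that finds an $\eps$-solution of \eqref{eq:C} or \eqref{eq:CS} with
\begin{equation}\label{eq:headline}
\Ot\Big(Z+\sqrt{Z(M+N)/\eps}\Big)
\end{equation}
real-number operations in expectation, for every channel. This is nearly linear in the input size as long as $\eps\ge(M+N)/Z$. For smaller $\eps$ it is lower, by the factor $\sqrt{Z/(M+N)}$ up to logarithms, even than the cost of $\eps^{-1/2}$ passes over the matrix. For dense channels that factor has order $\sqrt{\min\{M,N\}}$. Combining \eqref{eq:headline} with the linear programming solver of \cite{vdb} gives the bound $\Ot(MN\eps^{-1/4})$ for all alphabet sizes (Theorem~\ref{thm:quarter}).

The algorithm builds on several ideas from stochastic optimization. Variance reduction around a reference point is due to \cite{svrg}. Accelerating it by a pull toward the reference point appears in \cite{bach,katyusha}, and renewing that point at random times in \cite{kovalev,alacaoglu}. Poisson clocks are used for acceleration in \cite{even}. The closest methods are those of Carmon, Jin, Sidford and Tian \cite{carmon19,carmon20}. They solve matrix games in time $\Ot(Z+\sqrt{Z(M+N)}/\eps)$, and they sample single entries from distributions that depend on the iterate. For the smallest enclosing Euclidean ball, which is the Euclidean analogue of the dual of \eqref{eq:C}, a bound of the shape \eqref{eq:headline} was obtained in \cite{aly}.

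The obstacle in the capacity problem is that the curvature of the output entropy is unbounded and changes along the run. We let the sampling rate of each output follow this curvature, and we prove that the time integral of the rate is small. The logarithmic potential used for this purpose is in the spirit of width-independent methods for packing and covering \cite{ky}.

\medskip
\emph{Structure}.---Section~\ref{sec:dmc} presents the sampling algorithm and the main theorem. Section~\ref{sec:high} treats very small $\eps$ and derives the exponent $1/4$. Section~\ref{sec:concl} discusses limitations and open questions. Proofs of the lemmas and propositions are in Appendix~\ref{app}.

\medskip
\emph{Notation}.---Information is measured in nats. We write $a\vee b$ and $a\wedge b$ for the maximum and the minimum, $a_+:=a\vee0$, and $\one$ for the all-ones vector. Scalar functions act on vectors entrywise. The entropy is $H$, and $r_i:=H(\W_i)$. For nonnegative vectors or scalars, not necessarily normalized, let
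\[
\D{u}{v}:=\sum_k\Big(u_k\ln\frac{u_k}{v_k}-u_k+v_k\Big),\qquad h(u,v):=\sum_k(\sqrt{u_k}-\sqrt{v_k})^2 .
\]
We use the standard inequalities
\begin{equation}\label{eq:standard}
h(u,v)\le\D{u}{v},\qquad \sum_k\frac{(u_k-v_k)^2}{2(u_k\vee v_k)}\le\D{u}{v},\qquad \D{\W\tp u}{\W\tp v}\le\D{u}{v}.
\end{equation}
Throughout, $\eps\in(0,1]$ and
\[
A:=16MN/\eps,\qquad \Lambda:=\ln A .
\]
Note that $A\ge16$ and $2\Lambda\le\Lambda^2\le A$. Constants in $O(\cdot)$ are absolute, and $\Ot(\cdot)$ also hides a fixed power of $\Lambda$. The matrix is given by the list of its nonzero entries and has no zero column, so $Z\ge M\vee N$. An \emph{operation} is an arithmetic operation or comparison on real numbers, an evaluation of $\exp$ or $\ln$, or the drawing of a uniform number from $[0,1]$.

\section{Discrete Memoryless Channel}\label{sec:dmc}

We first replace the cost constraint by a linear penalty. A \emph{penalty} is a vector $d\in\R^N$ with $\min_i d_i=0$. For $p\in\Delta_N$ and $q\in\Delta_M$ put
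\[
J_d(p):=I(p,\W)-d\tp p,\qquad U_d(q):=\max_i\{\D{\W_i}{q}-d_i\}\ge0 .
\]
The identity $\sum_ip_i\D{\W_i}{q}=I(p,\W)+\D{\W\tp p}{q}$ gives weak duality in the form
\begin{equation}\label{eq:weak}
J_d(p)+\D{\W\tp p}{q}\le U_d(q).
\end{equation}
We call $p\in\Delta_N$ \emph{certified} for $d$ if
\begin{equation}\label{eq:cert}
U_d(Q(p))-J_d(p)\le\eps,\qquad\text{where}\quad Q(p):=\frac{\W\tp p+(2/A)\one}{1+2M/A}\in\Delta_M .
\end{equation}
This can be tested in $O(Z)$ operations. A certified point for $d=0$, with $C_{\rm UB}=U_0(Q(p))$, is an $\eps$-solution of \eqref{eq:C}. If $S=\min_is_i$, then \eqref{eq:CS} is problem \eqref{eq:C} for the channel restricted to its cheapest inputs. In the remaining case we use bisection.

\begin{lemma}\label{lem:cost}
Let $S>\min_is_i$. A $2\eps$-solution of \eqref{eq:CS} can be computed from certified points for $O(\Lambda)$ adaptively chosen penalties, with $O(Z\Lambda)$ further operations.
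\end{lemma}
\begin{proof}
See Appendix~\ref{app:cost}.
\end{proof}

From now on we fix a penalty $d$ and look for a certified point.

\subsection{Preliminaries}

\subsubsection*{Removing expensive inputs}
Since $1+2M/A\le e^{\eps/8}$, any $p,p^\circ\in\Delta_N$ satisfy
\begin{equation}\label{eq:round}
\|\W\tp(p-p^\circ)\|_\infty\le 2/A\quad\Longrightarrow\quad U_d(Q(p))\le U_d(\W\tp p^\circ)+\eps/8 .
\end{equation}
Moreover, all entries of $Q(p)$ are at least $1/A$, so $\D{\W_i}{Q(p)}\le\Lambda$. An input with $d_i>\Lambda$ therefore never attains the maximum in $U_d(Q(p))$. We give such inputs probability zero and delete them, along with the outputs that become unreachable. We keep $A$, $\Lambda$ and the map $Q$ of the original channel. The only facts about them used below are $A\ge16MN/\eps$ and \eqref{eq:round}, and both remain true after the deletion. Hence we may assume that
\[
b:=r+d\in[0,2\Lambda]^N,\qquad\text{and we have}\qquad J_d(p)=H(\W\tp p)-b\tp p .
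\]

\subsubsection*{Entropy smoothing}
As in \cite{sutter}, we regularize with the entropy of the input. We also drop the normalization of the input, so that a single coordinate can be changed at a time. The smoothing parameter is
\[
\nu:=\frac{\eps}{2\Lambda}\ge A^{-2}.
\]

\begin{lemma}\label{lem:smooth}
There are positive vectors $z^\star\in\R^N$ and $q^\star\in\R^M$ with
\begin{equation}\label{eq:star}
q^\star=\W\tp z^\star,\qquad b+\W\ln q^\star+\nu\ln z^\star=0 .
\end{equation}
They have the following properties.
\begin{enumerate}
\item[(i)] $1\le\|z^\star\|_1\le N$ and $\nu\D{z^\star}{\one}+\D{\W\tp\one}{q^\star}\le A^2/2$.
\item[(ii)] If $z$ is positive and $\D{z^\star}{z}\le A^{-6}$, then $z/\|z\|_1$ is certified.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:smooth}.
\end{proof}

\subsection{Capacity Approximation Scheme}

The pair $(z^\star,q^\star)$ is an equilibrium of the system
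\[
\tfrac{\mathrm d}{\mathrm dt}\ln z=-\tfrac1\nu(b+\W\ln q)-\ln z,\qquad \tfrac{\mathrm d}{\mathrm dt}q=\W\tp z-q .
\]
Our scheme is a random version of this system. It keeps a reference pair $(\bar z,\bar q)$ at which the matrix products are known exactly, and it accounts for the deviation from that pair by sampling. Two rates govern the scheme:
\begin{equation}\label{eq:KT}
K:=1\vee\sqrt{\frac{M+N}{\nu Z}},\qquad T:=640\Big(K\vee\frac1{\nu K}\Big).
\end{equation}
Roughly, $K$ is the number of full passes over the matrix per unit time, and $T$ is the average number of samples per input or output symbol per unit time.

The state consists of positive vectors $z,\bar z\in\R^N$ and $q,\bar q\in\R^M$. Let $c:=\W\tp\one$, so that $\sum_jc_j=N$. The following quantities are functions of the current state:
\begin{gather*}
y:=\W\tp z,\qquad \bar y:=\W\tp\bar z,\qquad \ell_j:=\ln\frac{q_j}{\bar q_j},\qquad \theta_j:=\frac{\bar q_j}{\bar y_j},\qquad w_{ij}:=1+\frac{(1+c_j)z_i}{\bar q_j},\\
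\chi_j:=\frac{\sqrt{\bar y_j}-\sqrt{\bar q_j}}{\sqrt{\bar y_j}+\sqrt{\bar q_j}},\qquad g:=b+\W\Big(\ln\bar q+\frac{32}{T}\chi\Big).
\end{gather*}
The vector $y$ appears only in the analysis and is not maintained.

\medskip
\noindent\begin{minipage}{\textwidth}
\hrule\smallskip
\noindent\textbf{Algorithm 1:} Sampling scheme for the penalized capacity problem
\smallskip\hrule\smallskip
\noindent Start at time $0$ from $z=\bar z=\one$ and $q=\bar q=c$. Between events only $z$ moves, according to
\begin{equation}\label{eq:flow}
\tfrac{\mathrm d}{\mathrm dt}\ln z=-g/\nu-\ln z+K(\ln\bar z-\ln z).
\end{equation}
Events occur at the rates below. Displayed increments use the state just before the event.

\smallskip
\noindent\textbf{Type 1.} For each $(i,j)$, at rate $T\W_{ij}w_{ij}$:
\[
\ln z_i\leftarrow\ln z_i-\frac{\ell_j}{\nu Tw_{ij}},\qquad q_j\leftarrow q_j+\frac{(z_i-\theta_j\bar z_i)_+}{Tw_{ij}} .
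\]
If now $q_j>2\bar q_j$, replace both $q_j$ and $\bar q_j$ by $(q_j+\bar q_j)/2$ (an \emph{averaging} of output $j$).

\smallskip
\noindent\textbf{Type 2.} For each $(i,j)$, at rate $T\W_{ij}\bar z_i/\bar y_j$:
\[
q_j\leftarrow q_j+\frac1T\Big[\Big(1\wedge\frac{z_i}{\theta_j\bar z_i}\Big)\bar q_j+K\bar q_j-(K+1)q_j\Big].
\]

\noindent\textbf{Type 3.} At rate $K+\frac12$: \ $(\bar z,\bar q)\leftarrow(z,q)$.

\smallskip
\noindent\textbf{Stop} when the time reaches $t_{\max}:=44\Lambda$, or $\max_iz_i\ge A^5$, or at least $8Kt_{\max}$ events of type~3 have occurred. Return $z/\|z\|_1$.
\smallskip\hrule
\end{minipage}
\medskip

Every state that the algorithm visits satisfies
\begin{equation}\label{eq:inv}
\tfrac12\bar q_j\le\tfrac{K}{K+1}\bar q_j\le q_j\le2\bar q_j\qquad\text{for all }j .
\end{equation}
Indeed, the increment of type 1 is nonnegative, and an averaging or an event of type 3 makes $q_j$ and $\bar q_j$ equal. Since $T\ge K+1$, an event of type 2 replaces $q_j$ by a convex combination of $q_j$ and a point of $[\frac{K}{K+1}\bar q_j,\bar q_j]$.

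The lower bound in \eqref{eq:inv} is the reason for having two types of samples. They estimate the two nonnegative parts of
\begin{equation}\label{eq:split}
y_j=\sum_i\W_{ij}(z_i-\theta_j\bar z_i)_++\sum_i\W_{ij}(z_i\wedge\theta_j\bar z_i).
\end{equation}
The factor $\theta_j$ keeps the second part below $\bar q_j$. It also creates variance when $\bar y_j\ne\bar q_j$, and the term $\chi$ in $g$ is chosen to compensate for this variance.

Let $\tau$ be the time at which the algorithm stops, and let $\tau_k$ be the earlier of $\tau$ and the time of the $k$th event. For a smooth function $f$ of the state, the generator $\LL f$ is the derivative of $f$ along \eqref{eq:flow} plus the sum, over all possible events, of the rate times the change in $f$. By induction on $k$, up to time $\tau_k$ the state stays in a fixed compact set of positive vectors, on which all rates are bounded. Dynkin's formula \cite{davis} therefore applies, also to time-dependent $f$:
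\begin{equation}\label{eq:dynkin}
\E f(\tau_k)-f(0)=\E\int_0^{\tau_k}(\partial_tf+\LL f)\,\mathrm dt .
\end{equation}
We measure the distance to the equilibrium by
\[
V:=\nu\D{z^\star}{z}+\D{q}{q^\star},\qquad \bar V:=\nu\D{z^\star}{\bar z}+\D{\bar q}{q^\star},\qquad \Psi:=V+\bar V .
\]

\begin{proposition}\label{prop:decay}
At every state that satisfies \eqref{eq:inv}, we have $\LL\Psi\le-\Psi/4$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:decay}.
\end{proof}

It remains to bound the work. Output $j$ is sampled at a rate that grows with $y_j/\bar q_j$, and we have no useful pointwise bound on this ratio. However, a large ratio makes $\ln q_j+\ln\bar q_j$ grow quickly, and such growth cannot last long.

\begin{proposition}\label{prop:load}
Let $n_j$ be the number of averagings of output $j$. For every $j$,
\[
\E\int_0^\tau\frac{y_j}{\bar q_j}\,\mathrm dt=O(\Lambda)\qquad\text{and}\qquad \E\,n_j=O(\Lambda).
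\]
The expected number of events in a run is $O(T(M+N)\Lambda)$. In particular, it is almost surely finite.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:load}.
\end{proof}

Although the process runs in continuous time, it can be simulated without discretization error.

\begin{lemma}\label{lem:sim}
A run of Algorithm~1 can be simulated exactly with $O(KZ\Lambda^2)$ operations in expectation.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:sim}.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\W$ be any DMC with $N$ inputs, $M$ outputs and $Z$ nonzero entries. Let $\eps\in(0,1]$ and $\Lambda=\ln(16MN/\eps)$. Repeating Algorithm~1 with $d=0$ until its output is certified yields an $\eps$-solution of \eqref{eq:C} after
\begin{equation}\label{eq:main}
O\bigg(Z\Lambda^2+\sqrt{\frac{Z(M+N)}{\eps}}\;\Lambda^{5/2}\bigg)
\end{equation}
operations in expectation. For any cost vector $s$ and any $S\ge\min_is_i$, an $\eps$-solution of \eqref{eq:CS} is obtained at an expected cost that is larger by a factor $O(\Lambda)$.
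\end{theorem}

\begin{proof}
Fix any penalty $d$. Lemma~\ref{lem:smooth}(i) gives $\Psi(0)\le A^2$. Applying \eqref{eq:dynkin} to $e^{t/4}\Psi$ and using Proposition~\ref{prop:decay}, we get $\E[e^{\tau_k/4}\Psi(\tau_k)]\le A^2$. By Proposition~\ref{prop:load}, almost surely $\tau_k=\tau$ for large $k$. Fatou's lemma and Markov's inequality show that, with probability at least $1/2$,
\begin{equation}\label{eq:good}
e^{\tau/4}\Psi(\tau)\le2A^2 .
\end{equation}
The expected number of events of type 3 is at most $\frac32Kt_{\max}$, so this number reaches $8Kt_{\max}$ with probability at most $3/16$. Thus, with probability at least $1/4$, \eqref{eq:good} holds and the third stopping rule does not apply.

In that case the second rule does not apply either, because $z_i\ge A^5$ would give
\[
\Psi\ge\nu\, h(z_i^\star,z_i)\ge A^{-2}\big(A^{5/2}-\sqrt N\big)^2\ge A^3/4>2A^2 .
\]
Hence $\tau=t_{\max}$ and $\Psi(\tau)\le2A^{-9}$. It follows that $\D{z^\star}{z}\le A^{-6}$, and the output is certified by Lemma~\ref{lem:smooth}(ii).

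Independent runs therefore succeed after at most four attempts on average. By Lemma~\ref{lem:sim} and Wald's identity, their total expected cost is $O(KZ\Lambda^2)$. Since $KZ\le Z+\sqrt{2\Lambda Z(M+N)/\eps}$, this is \eqref{eq:main}. The deletion of inputs and the tests \eqref{eq:cert} add $O(Z)$ operations in expectation, and the deletion does not increase $M$, $N$ or $Z$. The claim about \eqref{eq:CS} follows from Lemma~\ref{lem:cost} with $\eps/2$ in place of $\eps$.
\end{proof}

\begin{remark}[A posteriori error]
The test \eqref{eq:cert} is deterministic, so the returned bounds are correct for every outcome of the random choices. Neither the algorithm nor \eqref{eq:main} involves the smallest entry of $\W$, and the cost does not depend on the magnitudes of $s$ and $S$.
\end{remark}

\begin{remark}[Dense channels]\label{rem:dense}
With $Z\le MN$, the bound becomes
\[
\Ot\bigg(MN+\frac{MN}{\sqrt{(M\wedge N)\,\eps}}\bigg).
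\]
Accuracy $\eps=1/(M\wedge N)$ thus costs no more than reading an $N\times M$ matrix, up to logarithmic factors. For $M=N=1/\eps$, the cost is $\Ot(N^2)$, against $\Ot(N^3)$ for the Blahut-Arimoto bound and $\Ot(N^4)$ for the bound of \cite{sutter}.
\end{remark}

\section{Approximation to High Accuracy}\label{sec:high}

When $\eps$ is very small compared with the reciprocal alphabet sizes, interior-point methods overtake Algorithm~1. We rely on the following result of van den Brand, Lee, Liu, Saranurak, Sidford, Song and Wang.

\begin{theorem}[{\cite[Theorems 1.1 and 1.2]{vdb}}]\label{thm:lp}
Let $B\in\R^{m\times n}$, $f\in\R^m$ and $\delta\in(0,1)$. Randomized algorithms perform the following tasks, with high probability, in time $(mn+n^{5/2})\operatorname{polylog}(mnR/\delta)$.
\begin{enumerate}
\item[(i)] Given a feasible program $\min\{f\tp x:B\tp x=e,\ l\le x\le u\}$, find $x$ with $l\le x\le u$ and $\|B\tp x-e\|_\infty\le\delta$ whose value exceeds the optimum by at most $\delta$. Here $R\ge1$ bounds the absolute values of all data and the ratio $\max_k(u_k-l_k)/\min_k(u_k-l_k)$.
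\item[(ii)] Find $x\in\R^n$ that minimizes $\|Bx+f\|_1$ to within $\delta$. Here $R\ge1$ bounds the absolute values of the entries of $B$ and $f$.
\end{enumerate}
\end{theorem}

Separable convex objectives can be minimized through a short sequence of piecewise linear models; this principle is classical \cite{hochbaum}. For the capacity problem, $O(\Lambda)$ models with $O(\Lambda)$ pieces per output suffice. Part (i) of Theorem~\ref{thm:lp} solves them when $M\le N$, and part (ii) when $M>N$.

\begin{proposition}\label{prop:lp}
For every DMC and every penalty, a certified point can be found with $\Ot(MN+(M\wedge N)^{5/2})$ operations in expectation.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:lp}.
\end{proof}

Relative to $MN$, this bound is good when the smaller alphabet is small, whereas the bound of Remark~\ref{rem:dense} improves as that alphabet grows. Together they lower the exponent of $1/\eps$.

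\begin{theorem}\label{thm:quarter}
For every DMC and every $\eps\in(0,1]$, a randomized algorithm finds an $\eps$-solution of \eqref{eq:C}, or of \eqref{eq:CS} with $S\ge\min_is_i$, with
\[
\Ot\Big(MN+\min\Big\{\sqrt{MN(M+N)/\eps},\ (M\wedge N)^{5/2}\Big\}\Big)
\]
operations in expectation. In particular, $\Ot(MN\eps^{-1/4})$ operations suffice in expectation.
\end{theorem}
\begin{proof}
Use Theorem~\ref{thm:main} or Proposition~\ref{prop:lp} (with Lemma~\ref{lem:cost}), whichever has the smaller bound. Put $m=M\vee N$ and $n=M\wedge N$. A minimum is at most the geometric mean, so
\[
\min\big\{m\sqrt{2n/\eps},\ n^{5/2}\big\}\le(2/\eps)^{1/4}m^{1/2}n^{3/2}\le(2/\eps)^{1/4}MN .\qedhere
\]
\end{proof}

\section{Conclusion and Future Work}\label{sec:concl}

The capacity of any DMC with at most one cost constraint can be enclosed to within $\eps$ at an expected cost of $\Ot(Z+\sqrt{Z(M+N)/\eps})$, and also at an expected cost of $\Ot(MN\eps^{-1/4})$.

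These are asymptotic bounds for randomized algorithms in exact real arithmetic. The constants have not been optimized, and we make no claim about practical speed. Our logarithmic factors are larger than the one in the Blahut-Arimoto bound, which therefore remains better for fixed $\eps$. We also do not prove that the second term of \eqref{eq:main} is necessary.

Several questions remain. One is whether $M+N$ can be replaced by $M\wedge N$ in \eqref{eq:main}. Another is whether a deterministic method can match the bound. Finally, our scheme stores one number per input symbol, so it does not directly cover the continuous input alphabets studied in \cite{sutter}.

\appendix

\section{Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:cost}}\label{app:cost}

After shifting and scaling the costs we may assume $\min_is_i=0$ and $S=1$. For $\xi\ge0$, let $p_\xi$ be the certified point obtained for $d=\xi s$, and put $u_\xi:=U_{\xi s}(Q(p_\xi))+\xi$. Every feasible $p$ has $I(p,\W)\le J_{\xi s}(p)+\xi$. Hence \eqref{eq:weak} and \eqref{eq:cert} give
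\begin{equation}\label{eq:xi}
C_S(\W)\le u_\xi,\qquad I(p_\xi,\W)\ge u_\xi+\xi(s\tp p_\xi-1)-\eps .
\end{equation}
If $s\tp p_0\le1$, return $p_0$ and $u_0$. Otherwise note that $J_{\Lambda s}(p_\Lambda)\ge-\eps$, so $\Lambda\, s\tp p_\Lambda\le\ln N+\eps\le\Lambda$. Bisection on $[0,\Lambda]$ then finds, in $O(\log(\Lambda/\eps))=O(\Lambda)$ steps, values $\xi<\xi'\le\xi+\eps$ with $s\tp p_\xi>1\ge s\tp p_{\xi'}$. No monotonicity is needed for this.

Choose $\beta\in[0,1]$ such that $\hat p:=(1-\beta)p_\xi+\beta p_{\xi'}$ has cost exactly $1$. Then
\[
(1-\beta)(s\tp p_\xi-1)=\beta(1-s\tp p_{\xi'})\in[0,1].
\]
Concavity of the mutual information and \eqref{eq:xi} yield $I(\hat p,\W)\ge(u_\xi\wedge u_{\xi'})-(\xi'-\xi)-\eps$. So $\hat p$ and $C_{\rm UB}=u_\xi\wedge u_{\xi'}$ form a $2\eps$-solution. \qed

\subsection{Proof of Lemma~\ref{lem:smooth}}\label{app:smooth}

Let $\phi(x):=x\ln x-x$. The function $\sum_j\phi((\W\tp z)_j)+b\tp z+\nu\sum_i\phi(z_i)$ is continuous and coercive on the nonnegative orthant. Its one-sided derivative with respect to $z_i$ is $-\infty$ wherever $z_i=0$. It therefore has a positive minimizer $z^\star$, and the stationarity condition is \eqref{eq:star}.

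Put $\rho:=\|z^\star\|_1$ and $p^\circ:=z^\star/\rho$. By \eqref{eq:star},
\[
\D{\W_i}{\W\tp p^\circ}-d_i=(1+\nu)\ln\rho+\nu\ln p_i^\circ\qquad\text{for all }i .
\]
Taking the maximum over $i$, and also the average with weights $p^\circ$, we obtain
\begin{equation}\label{eq:rho}
0\le U_d(\W\tp p^\circ)\le(1+\nu)\ln\rho=J_d(p^\circ)+\nu H(p^\circ)\le(1+\nu)\ln N .
\end{equation}

(i) By \eqref{eq:rho}, $1\le\rho\le N$. Hence $\D{z^\star}{\one}\le N\ln N+N\le N\Lambda$. Also $q_j^\star\le N$, so \eqref{eq:star} gives $\ln z_i^\star\ge-3\Lambda/\nu$. Thus $\D{\W\tp\one}{q^\star}\le\D{\one}{z^\star}\le3N\Lambda/\nu$. The sum in (i) is at most
\[
\frac{\eps N}{2}+\frac{6N\Lambda^2}{\eps}\le\frac{A}{32}+\frac38A^2\le\frac{A^2}{2}.
\]

(ii) We have $h(z^\star,z)\le A^{-6}$. The inequality
\begin{equation}\label{eq:uv}
|u-v|\le2\sqrt{u\,h(u,v)}+h(u,v)\qquad(u,v\ge0)
\end{equation}
and Cauchy-Schwarz give $\|z-z^\star\|_1\le2\sqrt\rho\,A^{-3}+A^{-6}$. For $p=z/\|z\|_1$ it follows that
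\[
\|\W\tp(p-p^\circ)\|_1\le\|p-p^\circ\|_1\le2\|z-z^\star\|_1/\rho\le6A^{-3}\le A^{-2}.
\]
By convexity, the increment of $x\ln x$ over a subinterval of $[0,1]$ of length $t$ lies between $t\ln t$ and $-(1-t)\ln(1-t)$. Consequently
\begin{equation}\label{eq:holder}
|u\ln u-v\ln v|\le\sqrt{|u-v|}\qquad(u,v\in[0,1]).
\end{equation}
Another application of Cauchy-Schwarz gives $J_d(p^\circ)-J_d(p)\le\sqrt M/A+2\Lambda/A^2\le\eps/8$. Together with \eqref{eq:round} and \eqref{eq:rho}, this shows that $U_d(Q(p))-J_d(p)\le\eps/8+\nu\ln N+\eps/8\le\eps$. \qed

\subsection{Proof of Proposition~\ref{prop:decay}}\label{app:decay}

An averaging does not increase $\Psi$, since $D$ is convex in its first argument. We may therefore bound $\LL\Psi$ as if no averaging took place. We regard $V$ as a function of $x:=\ln z$ and $q$, and write $\bar x:=\ln\bar z$ and $x^\star:=\ln z^\star$. This function is a sum of functions of one coordinate each, with
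\[
\nabla_xV=\nu(z-z^\star),\qquad\nabla_qV=\ln q-\ln q^\star .
\]
We split the change of $V$ at an event into its linear part and a Taylor remainder. Abbreviate $D_z:=\D{z}{\bar z}$ and $D_q:=\D{\bar q}{q}=\sum_j\bar q_j(e^{\ell_j}-1-\ell_j)$. By \eqref{eq:inv} and \eqref{eq:standard},
\begin{equation}\label{eq:Dq}
\sum_j\bar q_j\ell_j^2\le4D_q,\qquad\sum_j\frac{(q_j-\bar q_j)^2}{\bar q_j}\le4D_q .
\end{equation}

\emph{Linear terms.} Add the flow \eqref{eq:flow} to the sum of rate times increment over all events of types 1 and 2. The rates of type 2 for a fixed $j$ sum to $T$, and each equals $T\W_{ij}\theta_j\bar z_i/\bar q_j$. Using \eqref{eq:star} and \eqref{eq:split}, we find the mean velocities
\begin{align}
v_x&=-\frac1\nu\W\Big(\ln q-\ln q^\star+\frac{32}T\chi\Big)-(x-x^\star)+K(\bar x-x),\nonumber\\
v_q&=y-q+K(\bar q-q).\label{eq:vq}
\end{align}
Since $\W\tp(z-z^\star)=y-q^\star$, the linear part $\ip{\nabla_xV}{v_x}+\ip{\nabla_qV}{v_q}$ equals
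\begin{align*}
&-\ip{q-q^\star}{\ln q-\ln q^\star}-\nu\ip{z-z^\star}{x-x^\star}-\frac{32}T\ip{\chi}{y-q^\star}\\
&\qquad+K\nu\ip{z-z^\star}{\bar x-x}+K\ip{\ln q-\ln q^\star}{\bar q-q}.
\end{align*}
The first two terms sum to at most $-V$, because $\ip{u-v}{\ln u-\ln v}=\D uv+\D vu$. For the last two we use the identities
\begin{align*}
\ip{z-z^\star}{\bar x-x}&=\D{z^\star}{\bar z}-\D{z^\star}{z}-D_z,\\
\ip{\ln q-\ln q^\star}{\bar q-q}&=\D{\bar q}{q^\star}-\D{q}{q^\star}-D_q .
\end{align*}
Events of type 3 contribute exactly $(K+\frac12)(V-\bar V)$ to $\LL\Psi$. This contribution and the linear part are together at most
\begin{equation}\label{eq:lin}
-\frac12\Psi-K\nu D_z-KD_q-\frac{32}T\ip{\chi}{y-q^\star}.
\end{equation}

\emph{The correction term.} Let $\alpha_j:=|\sqrt{\bar y_j}-\sqrt{\bar q_j}|$. Then $\chi_j(\bar y_j-\bar q_j)=\alpha_j^2$ and $|\chi_j|\le1$. For $u\in\{\bar y_j,\bar q_j\}$ we also have $|\chi_j|\sqrt u\le\alpha_j$. So \eqref{eq:uv} gives, for every $v\ge0$,
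\[
|\chi_j|\,|u-v|\le2\alpha_j\sqrt{h(u,v)}+h(u,v)\le\tfrac14\alpha_j^2+5h(u,v).
\]
Write $y-q^\star=(\bar y-\bar q)+(y-\bar y)+(\bar q-q^\star)$. By \eqref{eq:standard}, $h(y,\bar y)\le D_z$ and $h(\bar q,q^\star)\le\Psi$. Therefore
\begin{equation}\label{eq:corr}
-\frac{32}T\ip{\chi}{y-q^\star}\le-\frac{16}Th(\bar y,\bar q)+\frac{160}T(D_z+\Psi).
\end{equation}

\emph{Remainders in $x$.} An event of type 1 changes $x_i$ by $\zeta=-\ell_j/(\nu Tw_{ij})$. By \eqref{eq:inv}, $\ell_j\ge-1/K$, so $\zeta\le1/(\nu TK)\le1$. The remainder is thus $\nu z_i(e^\zeta-1-\zeta)\le\nu z_i\zeta^2$. We have $z_i/w_{ij}\le\bar q_j/(1+c_j)$ and $\sum_i\W_{ij}=c_j$. Weighted by their rates, these remainders sum to at most
\begin{equation}\label{eq:remx}
\frac1{\nu T}\sum_{i,j}\W_{ij}\frac{z_i}{w_{ij}}\ell_j^2\le\frac1{\nu T}\sum_j\bar q_j\ell_j^2\le\frac4{\nu T}D_q .
\end{equation}

\emph{Remainders in $q$.} Let $\Sigma_j$ be the sum, over all events of types 1 and 2, of the rate times the squared increment of $q_j$ before any averaging. Since $w_{ij}\ge z_i/\bar q_j$, type 1 contributes at most
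\[
\frac{\bar q_j}T\sum_i\W_{ij}\frac{(z_i-\theta_j\bar z_i)_+^2}{z_i}.
\]
An event of type 2 has rate $T\W_{ij}\theta_j\bar z_i/\bar q_j$ and increment
\[
\frac1T\Big[(K+1)(\bar q_j-q_j)-\bar q_j\frac{(\theta_j\bar z_i-z_i)_+}{\theta_j\bar z_i}\Big].
\]
Using $(u+v)^2\le2u^2+2v^2$ and $K+1\le2K$, we obtain
\begin{equation}\label{eq:Sigma}
\Sigma_j\le\frac{2\bar q_j}T\,\Gamma_j+\frac{8K^2}T(q_j-\bar q_j)^2,\qquad\Gamma_j:=\sum_i\W_{ij}\frac{(z_i-\theta_j\bar z_i)^2}{z_i\vee\theta_j\bar z_i}.
\end{equation}
Now $(u-v)^2/(u\vee v)\le4h(u,v)$ and $h(z_i,\theta_j\bar z_i)\le2h(z_i,\bar z_i)+2\bar z_i(1-\sqrt{\theta_j})^2$. Since $\bar y_j(1-\sqrt{\theta_j})^2=h(\bar y_j,\bar q_j)$ and the rows of $\W$ sum to one,
\[
\sum_j\Gamma_j\le8h(z,\bar z)+8h(\bar y,\bar q)\le8D_z+8h(\bar y,\bar q).
\]
Both before and after an increment we have $q_j\ge\bar q_j/2$, and $\partial^2V/\partial q_j^2=1/q_j$. Each remainder is therefore at most the squared increment divided by $\bar q_j$. By \eqref{eq:Dq}, their weighted sum is at most
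\begin{equation}\label{eq:remq}
\sum_j\frac{\Sigma_j}{\bar q_j}\le\frac{16}TD_z+\frac{16}Th(\bar y,\bar q)+\frac{32K^2}TD_q .
\end{equation}

\emph{Conclusion.} Combine \eqref{eq:lin}, \eqref{eq:corr}, \eqref{eq:remx} and \eqref{eq:remq}. The terms in $h(\bar y,\bar q)$ cancel, which leaves
\[
\LL\Psi\le-\Big(\frac12-\frac{160}T\Big)\Psi-\Big(K\nu-\frac{176}T\Big)D_z-\Big(K-\frac4{\nu T}-\frac{32K^2}T\Big)D_q .
\]
By \eqref{eq:KT}, $T\ge640K\ge640$ and $\nu KT\ge640$. So the first bracket is at least $1/4$ and the other two are nonnegative. \qed

\subsection{Proof of Proposition~\ref{prop:load}}\label{app:load}

Fix $j$, include the running count $n_j$ in the state, and consider
\[
P_j:=\ln q_j+\ln\bar q_j-n_j\ln\tfrac98 .
\]
When $q_j>2\bar q_j$ we have $(q_j+\bar q_j)^2/4\ge\frac98q_j\bar q_j$. Hence an averaging does not decrease $P_j$, and we may ignore averagings in a lower bound for $\LL P_j$. The second derivative of the logarithm is at least $-4/\bar q_j^2$ on $[\bar q_j/2,\infty)$. With \eqref{eq:vq} this gives
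\begin{align*}
\LL P_j&\ge\frac{y_j-q_j+K(\bar q_j-q_j)}{q_j}+\Big(K+\frac12\Big)\ell_j-\frac{2\Sigma_j}{\bar q_j^2}\\
&=\frac{y_j}{q_j}-1+\frac{\ell_j}2+K\,\frac{\D{q_j}{\bar q_j}}{q_j}-\frac{2\Sigma_j}{\bar q_j^2}.
\end{align*}
By \eqref{eq:inv} and \eqref{eq:standard},
\[
\frac{y_j}{q_j}\ge\frac{y_j}{2\bar q_j},\qquad\ell_j\ge-1,\qquad\frac{\D{q_j}{\bar q_j}}{q_j}\ge\frac{(q_j-\bar q_j)^2}{8\bar q_j^2}.
\]
In \eqref{eq:Sigma} we now use the cruder estimate $\Gamma_j\le\sum_i\W_{ij}(z_i+\theta_j\bar z_i)=y_j+\bar q_j$. The result is
\begin{equation}\label{eq:LP}
\LL P_j\ge\Big(\frac12-\frac4T\Big)\frac{y_j}{\bar q_j}-\frac32-\frac4T+\Big(\frac K8-\frac{16K^2}T\Big)\frac{(q_j-\bar q_j)^2}{\bar q_j^2}\ge\frac{y_j}{4\bar q_j}-2 .
\end{equation}

Next we bound the growth of $\ln q_j+\ln\bar q_j$. An averaging preserves $q_j+\bar q_j$, and $z_i\le A^5$ before time $\tau$. Hence
\[
\LL(q_j+\bar q_j)=y_j-\tfrac12(q_j+\bar q_j)\le A^5c_j .
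\]
By \eqref{eq:dynkin}, the mean of $(q_j+\bar q_j)/2$ at time $\tau_k$ is at most $c_j(1+A^5t_{\max})$. By Jensen's inequality, the mean of $\ln q_j+\ln\bar q_j$ at that time exceeds its initial value $2\ln c_j$ by at most $2\ln(1+A^5t_{\max})$. Applying \eqref{eq:dynkin} to $P_j$ and using \eqref{eq:LP}, we conclude that
\begin{equation}\label{eq:amort}
\frac14\,\E\int_0^{\tau_k}\frac{y_j}{\bar q_j}\,\mathrm dt+\ln\tfrac98\;\E\,n_j(\tau_k)\le2t_{\max}+2\ln(1+A^5t_{\max})=O(\Lambda).
\end{equation}

The total rate of all events is
\[
TN+T\sum_j(1+c_j)\frac{y_j}{\bar q_j}+TM+K+\frac12,
\]
and $\sum_j(1+c_j)=M+N$. By \eqref{eq:amort}, the expected number of events up to time $\tau_k$ is $O(T(M+N)\Lambda)$, uniformly in $k$. Monotone convergence as $k\to\infty$ gives the same bound for the whole run. In particular $\tau_k=\tau$ for large $k$, almost surely, and the remaining claims follow from \eqref{eq:amort} in the same way. \qed

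\subsection{Proof of Lemma~\ref{lem:sim}}\label{app:sim}

We use a priority queue of event times, as in \cite{gibson}, together with thinning \cite{lewis}.

\emph{Stored data.} We store $q$, $\bar q$, $\bar z$, $\bar y$ and $g$. For each input $i$ we store a time $t_i$ and the value $\ln z_i(t_i)$. As long as row $i$ is not modified, \eqref{eq:flow} has the solution
\begin{equation}\label{eq:closed}
\ln z_i(t)=a_i+\big(\ln z_i(t_i)-a_i\big)e^{-(K+1)(t-t_i)},\qquad a_i:=\frac{K\ln\bar z_i-g_i/\nu}{K+1}.
\end{equation}
This function is monotone, and it can be evaluated and inverted in $O(1)$ operations. Before modifying $z_i$, $\bar z_i$ or $g_i$, we advance $t_i$ to the current time.

Each row $i$ has two binary trees of partial sums, one for the weights $\W_{ij}$ and one for the weights $\W_{ij}(1+c_j)/\bar q_j$. Their totals are $1$ and, say, $\sigma_i$. Each column $j$ has a tree for the weights $\W_{ij}\bar z_i$. All trees together can be built in $O(Z)$ operations. Drawing an index from a tree or changing one weight costs $O(\Lambda)$.

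\emph{Generating events.} Events of types 2 and 3 arrive as Poisson processes with the constant rates $TM$ and $K+\frac12$. For type 2, the output $j$ is uniform and $i$ is drawn from the tree of column $j$. Events of type 1 in row $i$ have intensity $T(1+\sigma_iz_i(t))$. At such an event, $j$ is drawn from the first tree of the row with probability $1/(1+\sigma_iz_i)$ and from the second tree otherwise.

By \eqref{eq:inv}, an event of type 3 multiplies $\bar q_j$ by at least $e^{-1/K}$, and an averaging increases $\bar q_j$. Before time $\tau$ we therefore have $\bar q_j\ge c_je^{-8t_{\max}}$. Since $\W_{ij}\le c_j$, it follows that
\[
1\le1+\sigma_iz_i\le1+(M+N)e^{8t_{\max}}A^5=A^{O(1)} .
\]
Follow the path \eqref{eq:closed} until time $t_{\max}$ or until it reaches $z_i=A^5$. This period splits into $O(\Lambda)$ explicit intervals, on each of which the intensity varies by a factor of at most two. Go through these intervals in order. In each one, propose Poisson points at the largest intensity of the interval, and accept a point with probability equal to the ratio of the true intensity to the largest one. This ratio is at least $1/2$. So in $O(\Lambda)$ expected operations we find the first event of row $i$, or learn that there is none in this period.

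A heap holds, for each row, the time of this event or else the end of the period. The simulation always moves to the earliest of these times and of the next arrivals of types 2 and 3. Reaching the end of a period means that the algorithm stops. Whenever a row has an event or its intensity is modified, its time is drawn anew. The other times stay valid because Poisson processes have independent increments. The simulation is thus exact.

\emph{Cost.} Apart from averagings, an event of type 1 modifies the intensity of one row, and an event of type 2 modifies none. Each costs $O(\Lambda)$ in conditional expectation. Let $Z_j$ be the number of nonzero entries in column $j$. An averaging of output $j$ changes one term of $g_i$ and one tree weight in each of $Z_j$ rows, so it costs $O(Z_j\Lambda)$. At the start and after each event of type 3 we rebuild everything, at cost $O(Z\Lambda)$. By Proposition~\ref{prop:load}, the expected total is
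\[
O\Big(T(M+N)\Lambda^2+\sum_jZ_j\Lambda^2+KZ\Lambda^2\Big).
\]
Finally, $M+N\le2Z$, and $(M+N)/(\nu K)\le KZ$ by \eqref{eq:KT}. Hence $T(M+N)=O(KZ)$. \qed

\subsection{Proof of Proposition~\ref{prop:lp}}\label{app:lp}

We may assume $N\ge2$. Let $p^\circ$ maximize $J_d$. The derivative of $J_d$ at $p^\circ$ toward the $i$th vertex of $\Delta_N$ is $\D{\W_i}{\W\tp p^\circ}-d_i-J_d(p^\circ)$, and it is nonpositive. Thus $U_d(\W\tp p^\circ)\le J_d(p^\circ)$. Suppose that
\begin{equation}\label{eq:target}
J_d(p^\circ)-J_d(p)\le A^{-2}.
\end{equation}
Then \eqref{eq:weak} gives $\D{\W\tp p}{\W\tp p^\circ}\le A^{-2}$, so $\|\W\tp(p-p^\circ)\|_1\le2/A$ by Pinsker's inequality. By \eqref{eq:round}, $p$ is certified. It therefore suffices to achieve \eqref{eq:target}.

\emph{Piecewise linear models.} Let $\eta:=1/\lceil A^6\rceil$, and let $\varphi$ be the piecewise linear interpolant of $x\ln x$ on the grid $\eta\mathbb Z\cap[0,1]$. It is convex, and its slopes lie in $[\ln\eta,1]\subset[-7\Lambda,7\Lambda]$. Put
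\[
F(p):=b\tp p+\sum_j\varphi\big((\W\tp p)_j\big),\qquad F^\star:=\min_{\Delta_N}F .
\]
On $\Delta_N$ we have $-\Lambda\le F\le2\Lambda$, and \eqref{eq:holder} gives $|F+J_d|\le M\sqrt\eta\le A^{-2}/16$.

Let $p'\in\Delta_N$ be the current point. For each $j$, let $[u^-,u^+]$ be a grid cell that contains $u:=(\W\tp p')_j$. Let $\psi_j$ interpolate $\varphi$ linearly at those of the points
\[
0,\quad1,\quad u^-,\quad u^+,\quad u^--2^a\eta,\quad u^++2^a\eta\qquad(a=0,1,2,\dots)
\]
that lie in $[0,1]$. Then $\psi_j$ is convex and has $O(\Lambda)$ pieces, with lengths at least $\eta$ and slopes in $[-7\Lambda,7\Lambda]$. Moreover $\psi_j\ge\varphi$, with equality on $[u^--\eta,u^++\eta]\cap[0,1]$. We claim that
\begin{equation}\label{eq:mid}
\psi_j\Big(\frac{u+v}2\Big)\le\frac{\varphi(u)+\varphi(v)}2\qquad\text{for all }v\in[0,1].
\end{equation}
Let $v\neq u$. Because the nodes are spaced geometrically, some point $t$ between $(u+v)/2$ and $v$ has $\psi_j(t)=\varphi(t)$. The convex function $\psi_j$ then lies on or below the chord of $\varphi$ from $u$ to $v$ both at $u$ and at $t$. It also does so at the midpoint, which proves \eqref{eq:mid}.

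Define $G(p):=b\tp p+\sum_j\psi_j((\W\tp p)_j)$. Then $G\ge F$. Evaluating $G$ halfway between $p'$ and a minimizer of $F$ gives $\min_{\Delta_N}G\le\frac12(F(p')+F^\star)$. If $p''\in\Delta_N$ minimizes $G$ to within $A^{-3}$, then
\[
F(p'')-F^\star\le\tfrac12\big(F(p')-F^\star\big)+A^{-3}.
\]
After $O(\Lambda)$ such rounds we have $F-F^\star\le3A^{-3}$, which implies \eqref{eq:target}. We carry out each round with Theorem~\ref{thm:lp}, taking $\delta=A^{-6}$. In both cases below $R=A^{O(1)}$ and the matrix $B$ has full column rank.

\emph{The case $M\le N$.} Take variables $p_i\in[0,1]$. For the $a$th piece of $\psi_j$, with slope $\kappa_{ja}$, take a variable $v_{ja}$ between zero and the length of the piece. Minimize $b\tp p+\sum_{j,a}\kappa_{ja}v_{ja}$ subject to $\one\tp p=1$ and $(\W\tp p)_j=\sum_av_{ja}$ for all $j$. This program has $N+O(M\Lambda)$ variables and $M+1$ equations.

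By convexity and $\psi_j(0)=0$, we have $\sum_a\kappa_{ja}v_{ja}\ge\psi_j(\sum_av_{ja})$, with equality if the pieces are filled from left to right. The optimal value is therefore $\min_{\Delta_N}G$. Let $(p,v)$ be the output of Theorem~\ref{thm:lp}(i), and put $p'':=p/\|p\|_1$. Then $\|p''-p\|_1\le\delta$ and $|(\W\tp p'')_j-\sum_av_{ja}|\le2\delta$. Hence
\[
G(p'')-\min_{\Delta_N}G\le(1+2\Lambda+14M\Lambda)\delta\le A^{-3}.
\]
The cost is $\Ot(MN+M^{5/2})$.

\emph{The case $M>N$.} Write $\psi_j(v)$ as an affine function plus $\sum_a\beta_{ja}|v-t_{ja}|$, where $t_{ja}$ are the interior nodes and $\beta_{ja}\ge0$ is half the jump of the slope at $t_{ja}$. Then $\sum_a\beta_{ja}\le7\Lambda$, and the slope of the affine function lies in $[-7\Lambda,7\Lambda]$. Collect the linear terms of $G$ and add $7\Lambda\one\tp p$. This shows that, on $\Delta_N$, the function $G$ differs by a constant from
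\[
G_1(p):=\sum_ib_i'|p_i|+\sum_{j,a}\beta_{ja}\big|(\W\tp p)_j-t_{ja}\big|
\]
for some $b'\in[0,16\Lambda]^N$. The function $G_1$ is $23\Lambda$-Lipschitz on $\R^N$ in the norm $\|\cdot\|_1$.

Let $\Pi(p):=\|p\|_1+2|\one\tp p-1|-1$, which vanishes on $\Delta_N$. For $p\in\R^N$ put $p'':=p_+/\|p_+\|_1$, or take any $p''\in\Delta_N$ if $p_+=0$. Since $\|p\|_1=\one\tp p+2\|(-p)_+\|_1$,
\[
\|p-p''\|_1\le2\|(-p)_+\|_1+|\one\tp p-1|\le\Pi(p).
\]
Consequently $G_1(p'')\le G_1(p)+23\Lambda\,\Pi(p)$. Up to a constant, the right-hand side is an $\ell_1$-regression objective with $O(M\Lambda)$ terms and $N$ variables, and it equals $G_1$ on $\Delta_N$. Minimizing it by Theorem~\ref{thm:lp}(ii) gives $G(p'')\le\min_{\Delta_N}G+\delta$, at cost $\Ot(MN+N^{5/2})$.

\emph{Failure probability.} In each round we call the solver $O(\Lambda)$ times and keep the point of $\Delta_N$ with the smallest value of $G$. All rounds then succeed with probability at least $1/2$. We test \eqref{eq:cert} at the end and start again if the test fails. \qed

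\end{document}
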